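\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\Ac}{\mathcal{A}}\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Jc}{\mathcal{J}}\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{The Wan--Tuninetti--Piantanida Index Coding Scheme\\
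Can Need Auxiliary Alphabets of Size $2^{N^{\Omega(1)}}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cost of bounding the auxiliary alphabets in the
index coding inner bound of Wan, Tuninetti and Piantanida. With coded time
sharing, binary auxiliaries already contain composite coding. We construct
multiple unicast problems with $N$ messages, together with a tuple of
unequal rates that a linear code achieves. For every $q$ we determine, up
to a constant factor, the fraction of this tuple that the bound reaches
with $q$-ary auxiliaries. Binary auxiliaries lose a factor
$\Theta(\log^2N)$, alphabets of polynomial size lose $\Theta(\log N)$, and
a bounded loss requires $q\ge2^{N^{\Omega(1)}}$. The converse allows
arbitrary auxiliary distributions, nonlinear composite functions,
non-unique decoding and time sharing. We also show that, in every multiple
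unicast problem, passing from $q$ to $q^s$ symbols enlarges the time-shared
region by a factor of at most $s$. For prime powers $q$ this factor is best
possible, even with equal rates.
\end{abstract}

\section{Introduction}

In index coding, introduced by Birk and Kol~\cite{BK}, a server holds $N$
independent messages and reaches its users through one noiseless broadcast
link. In the \emph{multiple unicast} case each message is requested by
exactly one user, who already knows some of the other messages. The
capacity region is unknown in general.

Inner bounds come from linear algebra~\cite{BBJK} and from random coding.
The latter include composite coding~\cite{ABKSW} and its enhanced
form~\cite{LSAK}. Wan, Tuninetti and Piantanida~\cite{WTP,WTP2} proposed a
scheme, here called the WTP scheme, that strictly improves on composite
coding and attains the optimal load of coded caching with uncoded
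placement. Its rate region has one auxiliary random variable per message.
No bound on the alphabets of these variables is given in~\cite{WTP}, and a
numerical search over the region has to impose one. Small alphabets look
promising. Single bits suffice for the six-message example and for the
centralized caching application in~\cite{WTP}. With coded time sharing they
also suffice for all of composite coding (Example~\ref{ex:cc}). It is
therefore natural to ask whether small alphabets always suffice, at least
up to a constant factor.

The closest earlier result is due to Alon, Hassidim, Lubetzky, Stav and
Weinstein~\cite{AHLSW}. They gave a multicast problem with $N$ messages and
broadcast rate $2$ in which zero-error codes for one-bit messages need
$\log_2(N+1)$ bits. That loss vanishes for message alphabets of size $N+1$.
It also does not affect the WTP scheme: each of their users misses only two
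messages, so binning binary auxiliaries is optimal. Other results concern
exact optimality. The capacity of a network need not be attained over any
finite alphabet~\cite{DFZ}, and Chen~\cite[Theorem~9]{Chen} showed that it
is undecidable whether a given index code can be strictly improved. We know
of no earlier result that gives an unbounded loss for the WTP scheme with
bounded alphabets.

\paragraph*{Contributions}
We construct multiple unicast problems and achievable tuples of unequal
rates for which the WTP scheme with $q$-ary auxiliaries loses a factor
\[
\Theta\left(\max\left\{1,\
\frac{\ln N}{\ln\left(1+\ln q/\ln N\right)}\right\}\right),
\]
simultaneously for all $q\ge2$ (Theorem~\ref{thm:main}). Thus no
cardinality bound of the form $2^{N^{o(1)}}$ preserves the region even up
to a constant factor. We then show that multiplying the number of digits of
each auxiliary by $s$ gains at most a factor $s$, and that this is sharp
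for prime powers $q$ (Theorem~\ref{thm:digits}).

The building blocks of the construction are known. The projective problems
are directed versions~\cite{EJ} of the graphs of Peeters~\cite{Peeters}.
Blasiak, Kleinberg and Lubetzky used related graphs to separate the
broadcast rate from clique covering~\cite{BKL1}, and they developed
lexicographic products for index coding~\cite{BKL2}. That short codes over
a fixed alphabet force small clique covers goes back to Langberg and
Sprintson~\cite{LS}. Our contribution is the way these blocks are combined
across many scales, and a converse that applies to single-letter mutual
informations.

\paragraph*{Paper Outline}
Section~\ref{sec:model} defines the regions and the building blocks.
Section~\ref{sec:main} states and proves the results.
Section~\ref{sec:conc} discusses what remains open.

\paragraph*{Notation}
Information is measured in nats. We write $[1:k]=\{1,\dots,k\}$ and
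$U_{\Sc}=(U_i:i\in\Sc)$, and $\avg$ is the uniform average over a finite
set. All random variables in a coding scheme take finitely many values.

\section{System Model and Related Results}
\label{sec:model}

\subsection{Index Coding Problem}

A problem consists of a set $\Vc$ of $N$ users and sets
$\Ac_j\subseteq\Vc\setminus\{j\}$. User $j$ wants message $j$ and
\emph{knows} the messages in $\Ac_j$. The rate $R_j$ is the length of
message $j$ divided by the length of the broadcast. A \emph{clique} is a
set of users who all know one another. A set of users is \emph{acyclic} if
it can be ordered so that no user knows a later one.

\subsection{The WTP Inner Bound}

The composite indices of~\cite{WTP} are functions of subsets of the
auxiliaries. The full set is allowed, so their collection $X$ is an
arbitrary function of $U_{\Vc}$.

\begin{thm}[{\cite[Theorem 2]{WTP}}, multiple unicast case]
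\label{thm:wtp}
Let $(U_j)$ be independent and let $X$ be a function of $U_{\Vc}$. Let $c$
be the logarithm of the channel alphabet size. Suppose that for every $j$
we have $H(X|U_{\Ac_j})\le c$, and that there is a set $\Kc_j$ with
$j\in\Kc_j\subseteq\Vc\setminus\Ac_j$ such that
\[
\sum_{i\in\Jc}r_i<I(U_{\Jc};X|U_{(\Ac_j\cup\Kc_j)\setminus\Jc})
\]
whenever $j\in\Jc\subseteq\Kc_j$. Then the rates $R_j=r_j/c$ are
achievable.
\end{thm}

We prove our converse for a more generous region. A \emph{$q$-ary system}
is a triple $(Q,U_{\Vc},X)$ in which the $U_j$ are independent given $Q$,
each $U_j$ takes at most $q$ values, and $X$ is a function of
$(Q,U_{\Vc})$. The alphabets of $Q$ and $X$ are unrestricted. A tuple
$\mathbf r\ge0$ is \emph{decodable} if every $j$ has a set $\Kc_j$ as above
with
\begin{equation}
\sum_{i\in\Jc}r_i\le I(U_{\Jc};X|U_{(\Ac_j\cup\Kc_j)\setminus\Jc},Q)
\label{eq:dec}
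\end{equation}
whenever $j\in\Jc\subseteq\Kc_j$. The pair $(\mathbf r,c)$ with $c>0$ is
\emph{admissible} if, in addition,
\begin{equation}
H(X|U_{\Ac_j},Q)\le c\quad\text{for all $j$ with }r_j>0.
\label{eq:cost}
\end{equation}
Let $\Rc_q$ be the closed convex hull of the tuples $\mathbf r/c$, taken
over all $q$-ary systems and all admissible pairs.

The region $\Rc_q$ contains everything that Theorem~\ref{thm:wtp} gives
with alphabets of size at most $q$. It also allows coded and ordinary time
sharing, and a user who is idle in a time slot need not decode $X$ in that
slot.

We will use two simple facts. First, \eqref{eq:dec} with $\Jc=\{j\}$ and
\eqref{eq:cost} give $r_j\le c$. Second, by conditional independence,
\begin{equation}
I(U_{\Jc};X|U_{\Cc},Q)\le I(U_{\Jc};X|U_{\Cc'},Q)
\label{eq:mono}
\end{equation}
for $\Cc\subseteq\Cc'\subseteq\Vc\setminus\Jc$.

\begin{example}\label{ex:cc}\rm
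The region $\Rc_2$ contains the composite coding region. Given composite
rates $S_{\Pc}$ with sum $S>0$, let $Q=\Pc$ with probability $S_{\Pc}/S$.
Let the $U_i$ be fair bits and $X=\bigoplus_{i\in Q}U_i$. In units of
$(\ln2)/S$, the entropy in~\eqref{eq:cost} is
$\sum_{\Pc\not\subseteq\Ac_j}S_{\Pc}$. The mutual information
in~\eqref{eq:dec} is the sum of $S_{\Pc}$ over the sets
$\Pc\subseteq\Ac_j\cup\Kc_j$ that meet $\Jc$. These are the quantities that
define composite coding~\cite[Theorem 1]{WTP}.\hfill$\square$
\end{example}

\subsection{Building Blocks}

In the \emph{lexicographic product} $\mathsf G[\mathsf H]$, user $(g,h)$
knows $(g',h')$ if $g$ knows $g'$, or if $g=g'$ and $h$ knows $h'$. Linear
codes compose as follows. Encode each copy of $\mathsf H$, and then apply
the code of $\mathsf G$ to each coordinate of the results. A scalar code of
length $\ell$ for $\mathsf G$ thus multiplies the length of the code for
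$\mathsf H$ by $\ell$.

Let $\mathsf K_m$ be a clique of $m$ users. It has a scalar code of length
one, the sum of the messages. In $\mathsf H[\mathsf K_m]$, the $m$ copies
of a user of $\mathsf H$ are called its \emph{twins}.

Let $p$ be a prime power and $d\ge3$. The projective space of $\F_p^d$ has
$n=(p^d-1)/(p-1)$ points and $n$ hyperplanes, and each hyperplane has
$n'=(n-1)/p$ points. The users of the problem $\Pi_{p,d}$ are the
$np^{d-1}$ pairs $(a,b)$ of a point $a$ and a hyperplane $b$ with
$a\notin b$. User $(a,b)$ knows another user $(a',b')$ if and only if
$a'\notin b$.

The incidence matrix $M$ has all row and column sums equal to $n'$, and
$MM^{\mathsf T}-p^{d-2}I$ is a constant matrix. Hence the number $e$ of
incidences between a set $\Pc$ of points and a set $\Hc$ of hyperplanes
obeys the standard mixing inequality
\begin{equation}
\Big|e-\frac{n'}{n}|\Pc||\Hc|\Big|\le\sqrt{p^{d-2}|\Pc||\Hc|}.
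\label{eq:mix}
\end{equation}

\begin{lem}\label{lem:proj}
The problem $\Pi_{p,d}$ has a scalar linear code of length $d$ over $\F_p$.
Each clique contains at most a fraction $p^{2-d}$ of the users.
\end{lem}
\begin{IEEEproof}
Represent each point by a nonzero vector, and send
$\sum x_{(a,b)}\,a\in\F_p^d$, where the $x_{(a,b)}$ are the messages. User
$(a,b)$ applies a linear form with kernel $b$. This removes every unknown
message except the desired one.

The points and the hyperplanes of a clique have no incidences.
By~\eqref{eq:mix}, the clique has at most $p^{d-2}(n/n')^2$ users. This is
a fraction $n/(pn'^2)\le1/(n'-1)\le p^{2-d}$ of all users.
\end{IEEEproof}

Let $\mathsf T_1$ be the directed triangle, in which $1$ knows $2$, $2$
knows $3$, and $3$ knows $1$. Let
$\mathsf T_t=\mathsf T_1[\mathsf T_{t-1}]$, where $\mathsf T_0$ is a single
user. Then $\mathsf T_t$ is a tournament on $3^t$ users: of any two users,
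exactly one knows the other. Put $\rho=\log_23$, so that $3/2<\rho<2$. The
following facts are standard; see~\cite{APS} for substitution arguments of
this kind.

\begin{lem}\label{lem:tour}
(a) $\mathsf T_t$ has a scalar linear code of length $2^t$ over every
field. (b) There is a random acyclic set of $2^t$ users that contains all
users with equal probability. (c) Every set $\Sc$ of users has an acyclic
subset of size at least $|\Sc|^{1/\rho}$.
\end{lem}
\begin{IEEEproof}
For (a), compose the code $(x_1+x_2,x_2+x_3)$ with itself.

Acyclic subsets of two of the three copies of $\mathsf T_{t-1}$ have an
acyclic union. For (b), choose two copies at random and recurse.

For (c), let $\Sc$ meet the three copies in $u^\rho\ge v^\rho\ge w^\rho$
users. By induction it has an acyclic subset of size at least $u+v$. The
function $(u+v)^\rho-u^\rho$ is nondecreasing in $u$ and equals $2v^\rho$
at $u=v$. Hence $(u+v)^\rho\ge u^\rho+2v^\rho\ge|\Sc|$.
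\end{IEEEproof}

\section{The Loss Caused by Bounded\\ Auxiliary Alphabets}
\label{sec:main}

\subsection{Construction and Main Result}

Fix $k\ge1$ and a prime $p$ with $81^k\le p\le2\cdot81^k$. Let
$\Pi=\Pi_{p,3}$ and $m=2\cdot3^k$.

For $t\in[1:k]$, \emph{level} $t$ is a copy of $\mathsf T_t[\Pi]$ with user
set $\Lc_t$. Its $3^t$ copies of $\Pi$ are called \emph{blocks}. The
\emph{core problem} $\mathsf C$ is the union of the $k$ levels, where each
user also knows all messages of the other levels. Our problem is
\[
\mathsf G_k=\Pi\big[\mathsf C[\mathsf K_m]\big].
\]
Its copies of $\mathsf C[\mathsf K_m]$ are called \emph{groups}. Since
$\Pi$ has $\Theta(p^4)$ users, $\mathsf G_k$ has $N=\Theta(3^{34k})$ users.
Each user inherits a level from $\mathsf C$. Let $\mathbf R^*$ give rate
$2^{-t}/9$ to every user of level $t$.

The construction rests on three effects.
\begin{itemize}
\item A linear code serves all $k$ levels at once, by adding their
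codewords.
\item Consider an outcome of $X$ of probability $e^{-L}$. It serves level
$t$ poorly if $L\ll k2^t$, because it can affect only a few blocks. It also
serves level $t$ poorly if $L\gg2^t\ln q$, because a user gains only about
$\ln q$ nats. So each outcome is useful to only a few levels.
\item The twins neutralize non-unique decoding. The outer copy of $\Pi$
prevents the binning stage from adding up the levels for free.
\end{itemize}

\begin{thm}[Loss with $q$-ary Auxiliaries]\label{thm:main}
The tuple $\mathbf R^*$ is achieved for $\mathsf G_k$ by a zero-error
vector linear code. For $q\ge2$, let
\[
\theta_q=\max\{\theta:\theta\mathbf R^*\in\Rc_q\},\quad
\varphi=\min\Big\{k,\ln\Big(1+\frac{\ln q}{k}\Big)\Big\}.
\]
There is an absolute constant $C$ such that, for all $k\ge1$ and $q\ge2$,
\begin{equation}
\frac{\varphi}{6k}\le\theta_q\le\frac{C\varphi}{k}.
\label{eq:main}
\end{equation}
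\end{thm}

\begin{cor}
On $\mathsf G_k$, the loss $1/\theta_q$ is $\Theta(\log^2N)$ for $q=2$, and
$\Theta(\log N)$ for $q=N^{\Theta(1)}$. There is an absolute constant
$c_0>0$ such that, for every $\Gamma\ge1$ and all sufficiently large $k$,
\[
\mathbf R^*/\Gamma\in\Rc_q\quad\Longrightarrow\quad
q\ge2^{N^{c_0/\Gamma}}.
\]
\end{cor}
\begin{IEEEproof}
We have $k=\Theta(\log N)$. In the first two cases $\varphi=\Theta(1/k)$
and $\varphi=\Theta(1)$, respectively. In the last case,
\eqref{eq:main} gives $\ln q\ge k(e^{k/(C\Gamma)}-1)$.
\end{IEEEproof}

Theorem~\ref{thm:main} is proved in the next three subsections, where all
constants in $O(\cdot)$ are absolute. Since $\varphi\ge1/(2k)$, we have
\begin{equation}
(2/3)^k=O(\varphi).
\label{eq:err}
\end{equation}

\subsection{Achievability}

Take an interval of levels whose largest element is $t_1$. Give each
message of level $t$ in this interval $2^{t_1-t}$ symbols of $\F_p$, and
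leave the other messages empty.

Within a group, first add the messages of twins. By Lemmas~\ref{lem:proj}
and~\ref{lem:tour}, each level of the interval then has a code of length
$3\cdot2^t\cdot2^{t_1-t}=3\cdot2^{t_1}$. Add these codewords over the
levels. Each user can subtract the levels other than its own. Finally apply
the code of the outer $\Pi$.

The total length is $9\cdot2^{t_1}$, so the levels in the interval obtain
their rates in $\mathbf R^*$. The interval $[1:k]$ gives $\mathbf R^*$
itself. Each such code is a system with constant $Q$, with $U_j$ equal to
message $j$, with $X$ equal to the codeword, and with $\Kc_j=\{j\}$. Note
also that $\ln p\le6k$.

Suppose that $q\ge p$, and let
$w=\min\{k,1+\lfloor\log_2\log_pq\rfloor\}$. An interval of at most $w$
levels needs alphabets of size at most $p^{2^{w-1}}\le q$. Time sharing
among $\lceil k/w\rceil\le2k/w$ intervals gives $\theta_q\ge w/(2k)$. If
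$w=k$, then $\varphi\le w$. Otherwise $\ln q<2^w\ln p$, so
$\varphi\le\ln(1+6\cdot2^w)\le3w$. In both cases
$\theta_q\ge\varphi/(6k)$.

Suppose that $q<p$. Serve one level at a time, with $U_j$ uniform on $q$
elements of $\F_p$. This gives
$\theta_q\ge\ln q/(k\ln p)\ge\varphi/(6k)$.

\subsection{Two Tools for the Converse}

We first take $Q$ constant. Let $P$ be the product law of $U_{\Vc}$, and
let $\E$ denote expectation under $P$. For a function $g\ge0$ of $U_{\Vc}$,
put $g_{\Fc}=\E[g|U_{\Fc}]$ and
\begin{align*}
\Ent(g)&=\E[g\ln g]-(\E g)\ln\E g,\\
\Psi_j(g)&=\Ent(g_{\Ac_j\cup\{j\}})-\Ent(g_{\Ac_j})\\
&=\E\Big[g_{\Ac_j\cup\{j\}}\ln\frac{g_{\Ac_j\cup\{j\}}}{g_{\Ac_j}}\Big].
\end{align*}
The functional $\Psi_j$ is homogeneous of degree one. By the log-sum
inequality it is subadditive. If $g$ is the density of a law $\nu$ with
respect to $P$, then $\Ent(g)=D(\nu\|P)$ and
\begin{equation}
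\Psi_j(g)=I_\nu(U_j;U_{\Ac_j})+D(\nu_j\|P_j).
\label{eq:psi}
\end{equation}
In particular, enlarging $\Ac_j$ cannot decrease $\Psi_j(g)$. Finally,
\begin{equation}
I(U_j;X|U_{\Ac_j})=\sum_x\Psi_j(\mathbf 1_{\{X=x\}}).
\label{eq:atoms}
\end{equation}

\begin{lem}\label{lem:psi}
Let each $U_j$ take at most $q$ values. Let $\Wc$ be a set of users in
which every clique has at most $\gamma|\Wc|$ members, where $\gamma\le1$.
Then $\avg_{j\in\Wc}\Psi_j(g)$ is at most each of the following:
\begin{enumerate}
\item[(a)] $\sqrt{\gamma\Var g}$;
\item[(b)] $(\E g)\ln q+\Ent(g)/|\Wc|$;
\item[(c)] $4\sqrt\gamma\,H(X)$, if $g=\mathbf 1_{\{X=x\}}$ and
$P(X=x)>1/2$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Write the Efron--Stein decomposition~\cite{ES} as $g=\sum_{\Sc}g^{\Sc}$.
Its terms are orthogonal, and $g_{\Fc}=\sum_{\Sc\subseteq\Fc}g^{\Sc}$. Let
$v_j=\Var(g_{\Ac_j\cup\{j\}}|U_{\Ac_j})$. Then
\[
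\E v_j=\sum_{\Sc:\ j\in\Sc\subseteq\Ac_j\cup\{j\}}\E[(g^{\Sc})^2].
\]
For a fixed $\Sc$, the users $j$ with $j\in\Sc\subseteq\Ac_j\cup\{j\}$ form
a clique. Hence
\begin{equation}
\avg_{j\in\Wc}\E v_j\le\gamma\Var g.
\label{eq:var}
\end{equation}
Let $Z\ge0$ have mean $z>0$ and variance $v$. Jensen's inequality and
$\ln(1+y^2)\le\min\{y,y^2\}$ for $y\ge0$ give
\begin{equation}
\Ent(Z)\le z\ln(1+v/z^2)\le\min\{\sqrt v,\ v/z\}.
\label{eq:sd}
\end{equation}
Apply this to $Z=g_{\Ac_j\cup\{j\}}$ given $U_{\Ac_j}$. It yields
$\Psi_j(g)\le\E\sqrt{v_j}$, and (a) follows from~\eqref{eq:var}.

For (b), assume by homogeneity that $\E g=1$. Use~\eqref{eq:psi}, the bound
$I_\nu(U_j;U_{\Ac_j})\le\ln q$, and
$\sum_jD(\nu_j\|P_j)\le D(\nu\|P)$. The last inequality holds because $P$
is a product law.

For (c), let $\mu=P(X=x)$, so that $\Var g\le1-\mu$. Use the bound $v/z$
in~\eqref{eq:sd} where $g_{\Ac_j}\ge1/2$, and the bound $\sqrt v$
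elsewhere. The second event has probability at most $2(1-\mu)$ by Markov's
inequality. By~\eqref{eq:var} and the Cauchy--Schwarz inequality, the
average is at most $(2\gamma+\sqrt{2\gamma})(1-\mu)$. Since $x$ is the most
likely value, $1-\mu\le\ln(1/\mu)\le H(X)$.
\end{IEEEproof}

The second tool reduces arbitrary decoding sets to $\Kc_j=\{j\}$.

\begin{lem}\label{lem:twins}
Let the users $v$ of a problem $\mathsf H$ have weights $w_v\ge0$ with sum
$W$. Suppose that
\begin{equation}
\sum_vw_vI(U_v;X|U_{\Ac_v})\le\Phi\,H(X)
\label{eq:hyp}
\end{equation}
for every $q$-ary system on $\mathsf H$ with constant $Q$. In a second
problem with user set $\Vc$, let $\Gc\subseteq\Vc$ induce a copy of
$\mathsf H[\mathsf K_m]$. Let $\mathbf r$ be decodable with a $q$-ary
system for that problem, and put $h=H(X|U_{\Vc\setminus\Gc},Q)$. Then, for
every $\epsilon>1/m$,
\[
\sum_vw_v\avg_{j\text{ twin of }v}r_j
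\le\Big(\frac{\Phi}{1-1/(\epsilon m)}+\epsilon W\Big)h.
\]
\end{lem}
\begin{IEEEproof}
For $j\in\Gc$, apply~\eqref{eq:dec} and~\eqref{eq:mono} with
$\Jc=\Kc_j\cap\Gc$. This gives
\[
\sum_{i\in\Kc_j\cap\Gc}r_i\le H(X|U_{\Vc\setminus\Jc},Q)\le h.
\]
Call $i\in\Gc$ \emph{large} if $r_i>\epsilon h$. For each $j\in\Gc$, the
set $\Kc_j$ contains at most $1/\epsilon$ large users. The users that are
not large contribute at most $\epsilon Wh$ to the sum in the lemma.

Choose a uniform twin $j(v)$ of each $v$, independently. Let $\Sc$ be the
set of chosen users that are large. Call $j\in\Sc$ \emph{clean} if
$\Kc_j\cap\Sc=\{j\}$. By a union bound, a large user who is chosen is clean
with conditional probability at least $1-1/(\epsilon m)$.

Fix the choice, and put $Q'=(Q,U_{\Vc\setminus\Sc})$. For a clean user $j$,
\eqref{eq:dec} with $\Jc=\{j\}$ and~\eqref{eq:mono} give
\[
r_j\le I(U_j;X|U_{\Ac_j\cap\Sc},Q').
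\]
Given a value of $Q'$, the variables $U_{\Sc}$ and $X$ form a $q$-ary
system on $\mathsf H$, in which $v$ has a constant auxiliary if
$j(v)\notin\Sc$. Averaging~\eqref{eq:hyp} over $Q'$, we obtain
\[
\sum_{v:\ j(v)\text{ clean}}w_vr_{j(v)}\le\Phi\,H(X|Q')\le\Phi h.
\]
Taking the expectation over the choice of twins finishes the proof.
\end{IEEEproof}

\subsection{Converse}

The main step is an inequality for the core problem.

\begin{prop}\label{prop:core}
Every $q$-ary system on $\mathsf C$ with constant $Q$ satisfies
\[
\sum_{t=1}^k2^t\avg_{j\in\Lc_t}I(U_j;X|U_{\Ac_j})\le O(\varphi)\,H(X).
\]
\end{prop}
\begin{IEEEproof}
Fix a value $x$ of probability $\mu=e^{-L}>0$. Let $\nu$ be the law of
$U_{\Vc}$ given $X=x$, and let $f=\mathbf 1_{\{X=x\}}/\mu$ be its density.
Then $f\le e^L$ and $\Ent(f)=L$. Put
\[
G_t=\avg_{j\in\Lc_t}\Psi_j(f).
\]
By~\eqref{eq:atoms}, the left side of the proposition is the sum over $x$
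of $\mu\sum_t2^tG_t$. Also, $H(X)$ is the sum over $x$ of $\mu L$.

\emph{Step 1: an acyclic bound.}
Choose $s=2^t$ blocks of level $t$ as in Lemma~\ref{lem:tour}(b), and a
uniform user in each. Order these users as $j_1,\dots,j_s$ so that none
knows a later one. Let $\Fc_i=\Vc\setminus\{j_{i+1},\dots,j_s\}$. Since
$\Ac_{j_i}\subseteq\Fc_{i-1}$,
\[
\Psi_{j_i}(f)\le\Ent(f_{\Fc_i})-\Ent(f_{\Fc_{i-1}}).
\]
Summing over $i$ and averaging over the choice gives
\begin{equation}
2^tG_t\le L.
\label{eq:acyc}
\end{equation}
This proves the proposition when $\varphi=k$. From now on we assume that
$\varphi=\ln(1+(\ln q)/k)$.

At most one value $x$ has $\mu>1/2$. Because $\mathsf T_t$ is a tournament,
a clique in $\Lc_t$ lies within one block. So Lemma~\ref{lem:psi}(c)
applies with $\gamma=1/p$. This value of $x$ therefore contributes at most
$2^{k+3}p^{-1/2}H(X)$, which is $O(\varphi)H(X)$ by~\eqref{eq:err}. It
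remains to prove that
\begin{equation}
\sum_t2^tG_t=O(\varphi)L\qquad\text{whenever }L\ge\ln2.
\label{eq:goal}
\end{equation}

\emph{Step 2: only active blocks gain.}
All users of a block $\Bc$ know the same set $\Oc$ of messages outside
$\Bc$. Define
\[
g^{\Bc}=f_{\Oc\cup\Bc}/f_{\Oc},
\]
with $g^{\Bc}=1$ where $f_{\Oc}=0$. For each value of $U_{\Oc}$, this is a
probability density in the variables $U_{\Bc}$. Say that $\Bc$ is
\emph{active} at $U_{\Vc}$ if $g^{\Bc}>9^k$.

Freeze $U_{\Oc}$, write $g=g^{\Bc}$, and work inside the copy of $\Pi$ on
$\Bc$. Split $g=g'+g''$, where $g''=g\,\mathbf 1_{\{g>9^k\}}$. Since
$\Var g'\le9^k$, Lemma~\ref{lem:psi}(a) gives
\[
\avg_{j\in\Bc}\Psi_j(g')\le\sqrt{9^k/p}\le3^{-k}.
\]
Let $\pi=\E g''$, which equals $\nu(\Bc\text{ active}\,|\,U_{\Oc})$. Using
$y\ln y\ge-1/e$ twice,
\[
\Ent(g'')=\E[g''\ln g]-\pi\ln\pi\le\Ent(g)+1.
\]
We have $|\Bc|\ge3^k$. Subadditivity and Lemma~\ref{lem:psi}(b) now yield
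\[
\avg_{j\in\Bc}\Psi_j(g)\le\pi\ln q+3^{-k}(\Ent(g)+2).
\]
Average this over $U_{\Oc}$ drawn from $\nu$. By homogeneity, $\Psi_j(g)$
averages to $\Psi_j(f)$. The term $\Ent(g)$ averages to
$\Ent(f_{\Oc\cup\Bc})-\Ent(f_{\Oc})\le L$. Let $\Sc_t$ be the random set of
active blocks of level $t$. Averaging over the blocks and using $2\le3L$,
we get
\begin{equation}
G_t\le3^{-t}\,\E_\nu|\Sc_t|\,\ln q+4\cdot3^{-k}L.
\label{eq:active}
\end{equation}

\emph{Step 3: few blocks are active.}
Let $\Bc_1,\dots,\Bc_s$ be distinct blocks of level $t$, none of which
knows a later one. Whether $\Bc_1,\dots,\Bc_{s-1}$ are active is determined
by the variables outside $\Bc_s$. Given those variables, $g^{\Bc_s}$ has
mean one under $P$. Hence $\Bc_s$ is active with conditional probability at
most $9^{-k}$. By induction, all $s$ blocks are active with
$P$-probability at most $9^{-ks}$.

Let $\alpha$ be the largest size of an acyclic subset of $\Sc_t$. There are
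at most $3^{ks}$ sequences of $s$ blocks, and $\nu\le e^LP$. Therefore
\[
\nu(\alpha\ge s)\le e^L3^{-ks}\le e^{L-ks}
\]
for every integer $s\ge1$. It follows that $\nu(k\alpha\ge L+y)\le e^{-y}$
for all $y>0$. Comparing with an exponential random variable and using
$L\ge\ln2$,
\[
\E_\nu[(k\alpha)^2]\le L^2+2L+2\le9L^2.
\]
By Lemma~\ref{lem:tour}(c) and $\rho<2$, we have
$\E_\nu|\Sc_t|\le\E_\nu[\alpha^\rho]\le(3L/k)^\rho$. Put
$z_t=3L/(k2^t)$. Since $2^\rho=3$ and $|\Sc_t|\le3^t$,
\begin{equation}
3^{-t}\,\E_\nu|\Sc_t|\le\min\{1,z_t^\rho\}.
\label{eq:few}
\end{equation}

\emph{Step 4: summing over the levels.}
Let $\kappa=3(\ln q)/k$, so that $2^t\ln q=\kappa L/z_t$. Combining
\eqref{eq:acyc}, \eqref{eq:active} and~\eqref{eq:few},
\[
\frac{2^tG_t}{L}\le4\cdot2^t3^{-k}
+\min\{1,\ \kappa z_t^{-1},\ \kappa z_t^{\rho-1}\}.
\]
The first terms sum to $O(\varphi)$ by~\eqref{eq:err}. The $z_t$ form a
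geometric progression with ratio $1/2$, and $\rho-1>1/2$. Treating
$z_t\ge1$ and $z_t<1$ separately, the minima sum to at most
\[
2\sum_{i\ge0}\min\{1,\kappa2^{-i/2}\}
\le4\sum_{i\ge0}\frac{\kappa2^{-i/2}}{1+\kappa2^{-i/2}}.
\]
The last sum is at most its first term plus the corresponding integral,
that is,
\[
\frac{\kappa}{1+\kappa}+\frac{2}{\ln2}\ln(1+\kappa)
\le4\ln(1+\kappa)\le12\varphi.
\]
This proves~\eqref{eq:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in~\eqref{eq:main}]
Let $(\mathbf r,c)$ be admissible for $\mathsf G_k$. For a group $\Gc$,
define
\[
F_{\Gc}(\mathbf r)=\sum_{t=1}^k2^t\avg_{j\in\Gc\text{ of level }t}r_j.
\]
Apply Lemma~\ref{lem:twins} with $\mathsf H=\mathsf C$, with weights
$2^t/|\Lc_t|$ on $\Lc_t$, and with $\epsilon=3^{-k}$. Here $\epsilon m=2$
and $W<2^{k+1}$. Proposition~\ref{prop:core} and~\eqref{eq:err} give
\[
F_{\Gc}(\mathbf r)\le O(\varphi)\,H(X|U_{\Vc\setminus\Gc},Q).
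\]

Call a group \emph{served} if one of its users has positive rate. Groups
that are not served have $F_{\Gc}=0$. Suppose that some other served group
does not know $\Gc$. It contains a user $j$ with $r_j>0$ and
$\Ac_j\subseteq\Vc\setminus\Gc$. Then~\eqref{eq:cost} gives
$H(X|U_{\Vc\setminus\Gc},Q)\le c$, so $F_{\Gc}(\mathbf r)\le O(\varphi)c$.

Each remaining served group is known to all other served groups. These
groups thus form a clique of the outer $\Pi$, and they make up at most a
fraction $1/p$ of all groups. They satisfy
$F_{\Gc}(\mathbf r)\le2^{k+1}c$, because $r_j\le c$. Altogether,
\[
\avg_{\Gc}F_{\Gc}(\mathbf r/c)\le O(\varphi)+2^{k+1}/p=O(\varphi).
\]
This inequality is linear in the rate tuple, so it holds on all of $\Rc_q$.
At $\theta\mathbf R^*$ its left side equals $\theta k/9$. Hence
$\theta_q=O(\varphi/k)$.
\end{IEEEproof}

\subsection{The Largest Gain from Additional Digits}

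We now compare two alphabet sizes over all problems.

\begin{thm}[Gain from Larger Alphabets]\label{thm:digits}
Let $q\ge2$.
\begin{enumerate}
\item[(a)] For every multiple unicast problem and every integer $s\ge1$, we
have $\Rc_{q^s}\subseteq s\,\Rc_q$.
\item[(b)] Fix a prime power $p\ge q$, and let $d\to\infty$. For the
problem $\Pi_{p,d}[\mathsf K_{d^3}]$, the region $\Rc_p$ contains the tuple
with all rates $1/d$. Every tuple in $\Rc_q$ has average rate at most
\[
(1+o(1))\,\frac{\ln q}{d\ln p}.
\]
\end{enumerate}
In particular, if $q$ is a prime power, the factor $s$ in (a) cannot be
reduced, even for equal rates.
\end{thm}
\begin{IEEEproof}
(a) Let $(\mathbf r,c)$ be admissible for a $q^s$-ary system. Write $U_j$
as $q$-ary digits $D_{j,1},\dots,D_{j,s}$, and fix $\ell\in[1:s]$. We may
generate the digits $D_{j,>\ell}$ as a function of $(Q,D_{j,\le\ell},Z_j)$,
where $Z_j$ is a random table. The tables are independent of one another
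and of $(Q,D_{\Vc,\le\ell})$. Put
\[
U'_j=D_{j,\ell},\qquad Q_\ell=(Q,D_{\Vc,<\ell},Z_{\Vc}).
\]
Then $(Q_\ell,U'_{\Vc},X)$ is a $q$-ary system, and $(U'_j,Q_\ell)$
determines $U_j$. Hence~\eqref{eq:cost} still holds.

Let $\Jc$ and $\Cc$ be disjoint. Given $(Q,D_{\Jc,<\ell})$, the variable
$U'_{\Jc}$ is independent of $(U'_{\Cc},Q_\ell)$, and the latter determines
$U_{\Cc}$. Therefore
\[
I(U'_{\Jc};X|U'_{\Cc},Q_\ell)\ge
I(D_{\Jc,\ell};X|D_{\Jc,<\ell},U_{\Cc},Q).
\]
The right sides sum over $\ell$ to $I(U_{\Jc};X|U_{\Cc},Q)$. Choose $\ell$
uniformly and include it in the time-sharing variable. Then
$(\mathbf r/s,c)$ is admissible with the same sets $\Kc_j$.

(b) The first claim follows from Lemma~\ref{lem:proj}. For the second, we
start with any problem whose user set $\Wc$ has cliques of size at most
$\gamma|\Wc|$. We claim that, for constant $Q$ and as $\gamma\to0$,
\begin{equation}
\avg_{j\in\Wc}I(U_j;X|U_{\Ac_j})
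\le(1+o(1))\frac{\ln q}{\ln(1/\gamma)}H(X).
\label{eq:single}
\end{equation}
Let $\lambda=\ln(1/\gamma)-4\ln\ln(1/\gamma)$. Define $f$ and $L$ for each
value $x$ as in Proposition~\ref{prop:core}, and apply
Lemma~\ref{lem:psi}.
\begin{itemize}
\item If $L\ge\lambda$, part (b) and $1/|\Wc|\le\gamma$ give
$\avg_j\Psi_j(f)\le L(\gamma+(\ln q)/\lambda)$.
\item If $\ln2\le L<\lambda$, part (a) gives
$\avg_j\Psi_j(f)\le\sqrt{\gamma e^\lambda}\le2L/\ln^2(1/\gamma)$.
\item A value with $L<\ln2$ contributes at most $4\sqrt\gamma H(X)$
to the left side of~\eqref{eq:single}, by part (c).
\end{itemize}
Summing over $x$ by~\eqref{eq:atoms} proves~\eqref{eq:single}.

Now let $(\mathbf r,c)$ be admissible for $\Pi_{p,d}[\mathsf K_{d^3}]$. Let
$\Hc$ be the set of hyperplanes of the users with positive rate. Start with
all $n$ points. As long as some $b\in\Hc$ contains at least $n/d^2$
remaining points, remove the remaining points of $b$. Let the users whose
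points were removed in this step form one \emph{part} $\Gc$.

A user of positive rate with hyperplane $b$ knows no message of $\Gc$, so
$H(X|U_{\Vc\setminus\Gc},Q)\le c$. The part has the form
$\mathsf H[\mathsf K_{d^3}]$, where $\mathsf H$ contains at least a
fraction $d^{-2}$ of $\Pi_{p,d}$. By Lemma~\ref{lem:proj},
\eqref{eq:single} applies to $\mathsf H$ with $\gamma=d^2p^{2-d}$.
Lemma~\ref{lem:twins}, with uniform weights and $\epsilon=d^{-2}$, shows
that the average of $r_j/c$ over $\Gc$ is at most
$(1+o(1))\ln q/(d\ln p)$.

Let $\Pc$ be the set of points left at the end, and put
$y=|\Pc||\Hc|/n^2\le1$. There are at most $n^2/d^2$ incidences between
$\Pc$ and $\Hc$. So~\eqref{eq:mix} gives
\[
y/(p+1)\le d^{-2}+p^{-d/2}.
\]
The users of positive rate that lie in no part have their point in $\Pc$
and their hyperplane in $\Hc$. They make up at most a fraction
$yn/p^{d-1}\le2y=O(d^{-2})$ of all users, and each has $r_j/c\le1$. This
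proves the bound for $\mathbf r/c$, and by linearity for all of $\Rc_q$.

The final statement of the theorem follows by taking $p=q^s$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

The WTP inner bound cannot be restricted to small auxiliary alphabets
without an unbounded loss, even on problems that are easy for linear codes.
On the family $\mathsf G_k$ we determined the loss up to a constant for
every alphabet size. It is of order $\log^2N$ for binary auxiliaries, and
it stays bounded only for alphabets of size $2^{N^{\Omega(1)}}$.

Two questions remain. We have not shown that $\log^2N$ is the largest loss
of binary auxiliaries over all problems with $N$ messages. Also,
Theorem~\ref{thm:main} uses unequal rates in an essential way. For equal
rates, Theorem~\ref{thm:digits} gives an unbounded loss for every fixed
$q$, but we do not know whether alphabets of polynomial size always come
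within a constant factor of the symmetric capacity.

\end{document}
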